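# Lévy's lemma for quantum states under arbitrarily many constraints on the smaller subsystem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random pure state on $\mathbb C^a\otimes\mathbb C^b$ with $b>a$, conditioned on an arbitrary convex constraint on its $a\times a$ reduced density matrix. For example, the expectation values of any number of non-commuting observables on $\mathbb C^a$ may be fixed exactly. We prove Gaussian concentration, a Poincaré inequality and a logarithmic Sobolev inequality for this ensemble, with constants that depend on the constraint only through the average state. No 1-Lipschitz function has variance larger than $b/(b-a)$ times the largest variance of a coordinate. This factor has the optimal order, and for $b=a$ concentration can fail altogether. The theorem extends to direct sums of such systems. In particular, for every observable without simple eigenvalues, it proves a quantitative form of the conjecture of Müller, Gross and Eisert that coordinates concentrate least. The main tool is a logarithmic Sobolev inequality, with optimal constant, for all log-concave perturbations and affine sections of the Wishart weight $(\det\rho)^\alpha$, $\alpha>0$.

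## I. Introduction

Lévy's lemma says that a Lipschitz function of a uniformly random unit vector is nearly constant. It underlies the theory of generic entanglement [2] and the typicality approach to statistical mechanics [3]. In most applications, however, something is known about the state. Conditioning on that knowledge selects a set of tiny or zero measure, about which the lemma says nothing.

Müller, Gross and Eisert [1] treated the basic case of one fixed expectation value,
$$M_E=\{\psi\in\mathbb C^n:\ \|\psi\|=1,\ \langle\psi|H|\psi\rangle=E\}.$$
Under conditions on the spectrum of $H$, they obtained Gaussian tails with a prefactor of order $n^{3/2}e^{2\varepsilon\sqrt n}$. They conjectured that the coordinates in the eigenbasis of $H$ are in general the least concentrated 1-Lipschitz functions [1, Sec. III].

We show that this principle holds in a much wider setting. If the constraints act on the smaller factor of a bipartite system, their number plays no role. They need not commute, and they can be equalities, inequalities or log-concave weights. The same holds for commuting observables on the whole system whose joint eigenspaces all have dimension at least two.

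### A. Motivation 1: Random states with prescribed properties

A preparation procedure may fix a density profile or many correlation functions. A random construction may require prescribed marginals, or a reduced state that is separable. A Bayesian observer multiplies the uniform measure by a likelihood. Each of these is a convex condition on a reduced density matrix, and one would like a single concentration theorem for all of them.

Concentration is known for subspaces [2, 3] and for Gaussian adjusted projected measures [4]. Typicality is also known when the full measurement statistics of commuting observables are fixed [5]. Recent work on constrained ensembles concerns condensation into the ground state [6], volumes of constraint manifolds [7] and maximum-entropy ensembles of subsystems [8]. I am not aware of an earlier concentration inequality that is uniform over convex constraints in the sense above.

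### B. Motivation 2: Functional inequalities without log-concavity

For log-concave measures, the statement that linear functions concentrate least is the recently proved Kannan–Lovász–Simonovits conjecture; see [9], and [10] for a logarithmic Sobolev counterpart. Our ensembles live on curved subsets of a sphere and are not log-concave.

The law of the reduced state $\rho$ is log-concave, but the standard inequalities for it use the wrong metric. Write $\bar\rho$ for its mean and $\xi$ for the gradient of a function of $\rho$. The results of [9, 10] involve a quadratic form in $\xi$ that does not depend on $\rho$. The Brascamp–Lieb inequality [12] gives the form $\operatorname{Tr}(\xi\rho\xi\rho)$. Euclidean metrics on state vectors produce forms that are *linear* in $\rho$, and the one we need is $\operatorname{Tr}(\xi\bar\rho\xi\rho)$. Inequalities with linear weights are known for the Wishart law itself [13]. They are also known on the orthant under additional monotonicity or convexity assumptions [14, 15].

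Our proof uses the moment map of a log-concave measure [16]. Klartag [17] bounded its derivative by a maximum principle, and Fathi [18] identified that derivative as a Stein kernel. Kolesnikov [19] computed the curvature of the associated metric. The new step is a comparison of this Stein kernel with an *affine* field of matrices.

## II. Main results and overview

Let
$$\mathcal H=\bigoplus_{j=1}^r\mathbb C^{a_j}\otimes\mathbb C^{b_j},\qquad \alpha_j:=b_j-a_j\ge0 .$$
We regard $\psi\in\mathcal H$ as a block-diagonal matrix with blocks of size $a_j\times b_j$. We use the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}X^*Y$ and its norm $\|\cdot\|$. The reduced state is $\rho=\psi\psi^*=\bigoplus_j\rho_j$. For $r=1$ this is the usual partial trace. If all $a_j=1$, the blocks can be taken to be the joint eigenspaces of commuting observables, and the $\rho_j$ are their occupation probabilities.

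In the polar decomposition $\psi=\sqrt\rho\,Q$, with $QQ^*=1$, Lebesgue measure is proportional to $\prod_j(\det\rho_j)^{\alpha_j}\,d\rho\,dQ$, where $dQ$ is the invariant probability measure [23]. This leads to the following definition.

**Definition.** Let $\Omega$ be a nonempty, relatively open, convex set of positive definite block-diagonal density matrices, and let $W:\Omega\to\mathbb R$ be convex. The associated *convex ensemble* is the law of $\psi=\sqrt\rho\,Q$, where $Q$ is uniform and $\rho$ is independent of $Q$ with law
$$d\mu(\rho)\ \propto\ \prod_j(\det\rho_j)^{\alpha_j}\,e^{-W(\rho)}\,d\rho . \tag{1}$$
Here $d\rho$ is Lebesgue measure on the affine hull of $\Omega$, which may have any dimension. The ensemble lives on the smooth manifold $M=\{\psi:\psi\psi^*\in\Omega\}$.

Write the affine hull as $\{\operatorname{Tr}\rho H_l=E_l,\ 1\le l\le k\}$, with linearly independent $H_l$ and $H_1=1$. Two choices of $W$ are of special interest.

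- The *conditional ensemble* has $W=0$. It is the uniform measure conditioned on $\rho\in\Omega$, with the equalities imposed by delta functions.
- The *geometric ensemble* is the normalized Hausdorff measure on $M$, as in [1]. By the coarea formula it corresponds to
$$e^{-W(\rho)}=J(\rho):=\det\big(\operatorname{Re}\operatorname{Tr}\rho H_lH_m\big)_{l,m}^{1/2}.$$
The matrix in this formula is positive definite and linear in $\rho$, so $W$ is convex.

Positive definiteness is no restriction. If the constraints force $\rho$ to be singular, we pass to the common support of the admissible matrices, which only decreases the $a_j$.

A function on $M$ is called $\lambda$-Lipschitz if it is so for the geodesic distance of $M$. This includes all functions that are $\lambda$-Lipschitz for the Euclidean distance. Throughout, $\nabla f$ may be any vector representing the differential of $f$ on the tangent space, such as the intrinsic gradient or the gradient of an extension. We write $\operatorname{Ent}g=\mathbb E\,g\ln g-\mathbb Eg\,\ln\mathbb Eg$.

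**Theorem 1 (Concentration of measure).** *Consider a convex ensemble with $b_j>a_j$ for all $j$. Put*
$$\bar\rho=\mathbb E\rho,\qquad \Sigma=\bigoplus_j\frac{\bar\rho_j}{b_j-a_j},\qquad \sigma^2=\|\Sigma\|_{\rm op}.$$
*Every $\lambda$-Lipschitz function $f:M\to\mathbb R$ satisfies*
$$\operatorname{Var}f\le\tfrac12\,\mathbb E\langle\nabla f,\Sigma\nabla f\rangle, \tag{2}$$
$$\operatorname{Prob}\{|f-\mathbb Ef|>\lambda t\}\le2e^{-t^2/(3\sigma^2)}\qquad(t>0), \tag{3}$$
$$\operatorname{Ent}f^2\le24\,\mathbb E\langle\nabla f,\Sigma\nabla f\rangle. \tag{4}$$

To compare with coordinates, note that the average state is
$$\omega=\mathbb E|\psi\rangle\langle\psi|=\bigoplus_j\bar\rho_j\otimes\frac{1}{b_j}.$$
The coordinate $\operatorname{Re}\langle\phi|\psi\rangle$ along a unit vector $\phi$ has variance $\frac12\langle\phi|\omega|\phi\rangle$. The largest such variance is $v=\frac12\|\omega\|_{\rm op}$. With $\kappa=\max_j b_j/(b_j-a_j)$ we have $\sigma^2\le2\kappa v$, so every 1-Lipschitz function obeys
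$$\operatorname{Var}f\le\kappa v,\qquad \operatorname{Prob}\{|f-\mathbb Ef|>t\}\le2e^{-t^2/(6\kappa v)}. \tag{5}$$
When $b_j\gg a_j$ for all $j$, coordinates maximize the variance up to a factor $1+o(1)$.

Now let $H$ be any observable without simple eigenvalues, let $E_{\min}<E<E_{\max}$, and take the eigenspaces of $H$ as blocks. Up to a null set, $M_E$ with its Hausdorff measure is a geometric ensemble with $\kappa\le2$, and $v$ is attained in the eigenbasis of $H$. Thus (5) proves the conjecture of [1], in this quantitative form, for all such $H$ and $E$.

**Example 2.** The running example of [1] is $H=\operatorname{diag}(1,2,3)\otimes1$ on $\mathbb C^n$, with $E=3/2$. The three occupation probabilities are at most $3/4$, so $\sigma^2\le9/(4(n-3))$. For all $n\ge6$ divisible by three,
$$\operatorname{Prob}\{|f-\mathbb Ef|>\lambda t\}\le2e^{-\frac4{27}(n-3)t^2}.$$
The bound in [1], stated around the median for $n\ge8193$, is $30830\,n^{3/2}e^{-\frac3{64}n(t-\frac1{4n})^2+4\sqrt n}$.

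Theorem 1 rests on an inequality for the matrix $\rho$ alone. It needs neither a trace condition nor integer exponents.

**Theorem 3 (Log-concave perturbations of the Wishart weight).** *Let $\mu$ be a probability measure of the form (1), with real exponents $\alpha_j>0$ and $W$ convex, on any relatively open convex set $\Omega$ of positive definite block-diagonal matrices. Let $\bar\rho$ be its mean. For locally Lipschitz $F\in L^2(\mu)$ with gradient $\xi=\nabla F$, put*
$$\mathcal E(F)=\mathbb E\sum_j\frac1{\alpha_j}\operatorname{Tr}(\xi_j\bar\rho_j\xi_j\rho_j).$$
*Then*
$$\operatorname{Var}F\le\mathcal E(F),\qquad \operatorname{Ent}F^2\le4\,\mathcal E(F). \tag{6}$$
*For one block with any fixed exponent $\alpha>0$, the constants $1$ and $4$ are the best ones that hold for all matrix sizes.*

For $f(\psi)=F(\psi\psi^*)$, the second inequality in (6) is (4) with $24$ replaced by $1$. This is exactly the logarithmic Sobolev inequality of the complex Gaussian with covariance $\Sigma$. Real Wishart, gamma and Dirichlet weights with positive exponents are included, since they arise by restricting to affine subspaces.

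The last theorem describes the reduced state of a bipartite system. We write $S$ for the von Neumann entropy.

**Theorem 4 (Typical reduced density matrix).** *Let $\mathcal H=\mathbb C^a\otimes\mathbb C^b$ with $b>a$.*

*(i) Every convex ensemble satisfies*
$$\mathbb E\|\rho-\bar\rho\|_1^2\le\frac a{b-a},\qquad 0\le S(\bar\rho)-\mathbb ES(\rho)\le\ln\frac b{b-a}.$$

*(ii) Let $\rho_*$ maximize the determinant on $\overline\Omega$. The conditional and geometric ensembles satisfy*
$$\mathbb E\operatorname{Tr}\big(\rho_*\rho^{-1}+\rho\rho_*^{-1}-2\big)\le\frac{a^2}{b-a}.$$

*(iii) Suppose that $b>3a$ and that $\Omega$ consists of all positive definite solutions of the equations $\operatorname{Tr}\rho H_l=E_l$. For the conditional ensemble there is a positive definite real linear combination $\Lambda$ of the $H_l$ such that*
$$\Lambda^{-1}\le\bar\rho\le\frac{b-a}{b-3a}\,\Lambda^{-1}.$$

Part (i) is a version of Page's entropy estimate [24] under arbitrary convex constraints. Part (ii) is elementary. Together with (3), it gives the exponential concentration on the determinant maximizer predicted in [1, Conjecture 9], for any number of constraints. Part (iii) extends the formula $\rho\propto(H+s)^{-1}$ of [1] to many non-commuting observables, with relative error $O(a/b)$ in the operator order.

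Section III discusses sharpness and consequences. Section IV explains the idea in one dimension, and Section V contains the proofs.

## III. Implications for statistical mechanics and inference

We first show that the assumption $b>a$ cannot be dropped.

**Example 5 (No concentration for equal dimensions).** Let $a$ be even, let $b\ge a$, and let $P$ be a projection of rank $a/2$ on $\mathbb C^a$. Consider the conditional ensemble on the segment
$$\rho=\tfrac2a\big(sP+(1-s)(1-P)\big),\qquad 0<s<1.$$
The function $s=\langle\psi|P\otimes1|\psi\rangle$ is 1-Lipschitz. By (1), its density is proportional to $(s(1-s))^{a(b-a)/2}$. Therefore
$$\operatorname{Var}s=\frac1{4(a(b-a)+3)},\qquad v=\frac1{2ab}.$$
For $b>a$, the variance of $s$ is at least $\kappa v/5$, so the factor $\kappa$ in (5) has the optimal order. For $b=a$, the variable $s$ is uniform on $(0,1)$ however large the dimension is.

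The same failure occurs for commuting observables with simple spectrum. If we require equal occupations within each half of a basis, the total weight of the first half is uniform in the conditional ensemble.

**Many-body Hamiltonians.** Ref. [1] asks for the true rate of concentration on $M_E$ for many-body systems. Suppose $H$ has no simple eigenvalues, for instance because of Kramers degeneracy or one idle spin. Let $K$ be the best constant in the bound $\operatorname{Prob}\{|f-\mathbb Ef|>t\}\le2e^{-Kt^2}$ for 1-Lipschitz $f$. Integrating the tail of a coordinate gives $v\le2/K$, and (5) gives the converse:
$$\frac1{12v}\le K\le\frac2v.$$
So for these Hamiltonians the only obstruction to concentration is a large average occupation of one eigenvector, as in the condensation studied in [6].

**Dynamical typicality.** Let $O$ be any observable on $\mathcal H$. Applying (2) with $\nabla f=2O\psi$ gives
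$$\operatorname{Var}\langle\psi|O|\psi\rangle\le2\kappa\operatorname{Tr}(O\omega O\omega)\le2\kappa\|O\|_{\rm op}^2\operatorname{Tr}\omega^2.$$
The last bound is unchanged when $O$ evolves unitarily, also under an interaction between the two factors. If $\omega$ has small purity, then at any given time most states compatible with the preparation have nearly the same expectation value.

**Bayesian tomography.** Take as prior the reduced state of a uniform vector in $\mathbb C^a\otimes\mathbb C^b$, with $b>a$. Any sequence of single-copy measurements, adaptive or not, gives a log-concave likelihood $q=\prod_l\operatorname{Tr}(\rho P_l)$. The posterior on the sphere is therefore a convex ensemble with $\sigma^2\le1/(b-a)$. By (4) and [11, Sec. 5.2], the Langevin diffusion with generator $\Delta+\nabla\ln q\cdot\nabla$ reduces the relative entropy to the posterior by a factor $e^{-(b-a)t/6}$ in time $t$. This rate holds for every data record.

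## IV. Invitation: one dimension

Consider a density $e^{-V}=x^\alpha e^{-W}$ on a compact interval $[x_0,x_1]\subset(0,\infty)$, with $W$ smooth and convex. Let $\bar x$ be its mean. Its Stein kernel
$$\tau(x)=e^{V(x)}\int_x^{x_1}(s-\bar x)e^{-V(s)}\,ds$$
is positive inside the interval and vanishes at the endpoints. The operator $LF=\tau F''-(x-\bar x)F'$ is symmetric with respect to $e^{-V}$. Differentiating $\tau'=\tau V'-(x-\bar x)$ gives
$$(1+L)\tau=\tau^2V''+(\tau')^2,\qquad (1+L)x=\bar x .$$

Let $\lambda x$ be the lowest line through the origin that lies above $\tau$. At a point of contact we have $(1+L)\tau\le\lambda(1+L)x$. Since $V''\ge\alpha/x^2$ and $\tau=\lambda x$ there, this implies $\alpha\lambda^2\le\lambda\bar x$. Hence
$$\tau(x)\le\frac{\bar x\,x}\alpha .$$

The argument works because $1+L$ sends every affine function to its value at the mean. This is how $\bar\rho$ enters Theorem 3, and why the gradient of $W$ does not. In higher dimensions the moment map provides an operator with the same property.

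## V. Proofs of the main theorems

### A. A criterion with affine weights

**Theorem 6.** *Let $\Omega$ be a relatively open convex subset of a Euclidean space $\mathcal X$, with tangent space $T$. Let $\mu$ be a probability measure on $\Omega$ with mean $\bar x$ and density $e^{-V_0-W}$, where $V_0$ is smooth and $W$ is convex. Let $G$ be an affine map from $\mathcal X$ to the symmetric operators on $\mathcal X$, positive definite on $\Omega$. Suppose that*
$$V_0''(x)[w,w]\ge\big\langle G(x)^{-1}w,\ G(\bar x)\,G(x)^{-1}w\big\rangle\qquad(x\in\Omega,\ w\in T). \tag{7}$$
*Then every locally Lipschitz $F\in L^2(\mu)$ satisfies*
$$\operatorname{Var}F\le\mathbb E\langle\nabla F,G\nabla F\rangle,\qquad \operatorname{Ent}F^2\le4\,\mathbb E\langle\nabla F,G\nabla F\rangle. \tag{8}$$
*If $F$ is smooth and convex on a neighborhood of $\Omega$ in $\mathcal X$, with first and second derivatives bounded on $\Omega$, then also*
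$$\mathbb E\langle\nabla F,x-\bar x\rangle\le\mathbb E\operatorname{tr}(GF''). \tag{9}$$

We use three known results.

**(F1) Caffarelli's contraction theorem [20].** Let $e^{-U}$ and $e^{-V}$ be positive probability densities on $\mathbb R^n$ with finite second moments. If $U''\le\beta$ and $V''\ge c>0$ in the sense of distributions, then the Brenier map from $e^{-U}$ to $e^{-V}$ is $\sqrt{\beta/c}$-Lipschitz.

**(F2) Kolesnikov's formula [19].** Let $\varphi$ be smooth with $\tau=\varphi''>0$, and let $\nabla\varphi$ transport $e^{-U}$ to $e^{-V}$, with $U,V$ smooth. The manifold with metric $\tau$ and measure $e^{-U}dy$ has weighted Laplacian
$$L=\sum_{i,k}(\tau^{-1})_{ik}\partial_i\partial_k-\sum_iV_i(\nabla\varphi)\,\partial_i .$$
Its Bakry–Émery Ricci tensor, evaluated on a vector $e$, is
$$\tfrac14\operatorname{tr}\big[(\tau^{-1}\partial_e\tau)^2\big]+\tfrac12U''[e,e]+\tfrac12V''[\tau e,\tau e].$$

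**(F3) The Bakry–Émery theorem and Herbst's argument [11].** A complete connected weighted manifold whose Ricci tensor is at least $\varkappa>0$ satisfies $\operatorname{Ent}f^2\le\frac2\varkappa\mathbb E|\nabla f|^2$. An inequality $\operatorname{Ent}f^2\le C\,\mathbb E|\nabla f|^2$ implies $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{Cs^2/4}$ whenever $|\nabla f|\le1$.

The metric of the usual moment map need not be complete. To avoid this difficulty we add a small quadratic term.

**Lemma 7 (A regularized moment map).** *Let $e^{-V}$ be a smooth probability density on $\mathbb R^n$ with mean $m$ and $0<c\le V''\le C$, and let $\delta>0$. There is a smooth function $\varphi$ with bounded Hessian and $\varphi''\ge\sqrt{\delta/C}$ such that, for*
$$U(y)=\varphi(y)-\langle m,y\rangle+\tfrac\delta2|y|^2,$$
*the function $e^{-U}$ is a centered probability density and $\nabla\varphi$ transports it to $e^{-V}$.*

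*Proof.* Choose $B>0$ with $cB^2\ge B+\delta$. Let $\mathcal S$ be the set of convex functions $h$ with $B$-Lipschitz gradient, $h(0)=0$ and $\nabla h(0)=0$. It is convex and compact in $C^1_{\rm loc}$.

For $h\in\mathcal S$, there is a unique $\ell$ such that the probability measure
$$\nu_h\propto e^{-h(y)-\delta|y|^2/2+\langle\ell,y\rangle}\,dy$$
is centered. Indeed, $\ell$ is the minimizer of a strictly convex and coercive log-Laplace transform. By dominated convergence, $\ell$ and $\nu_h$ depend continuously on $h$.

By (F1), the Brenier map $\nabla\varphi_h$ from $\nu_h$ to $e^{-V}$ is $B$-Lipschitz. Subtracting from $\varphi_h$ its tangent plane at $0$ therefore defines a map $\mathcal S\to\mathcal S$. This map is continuous. To see this, let $h_i\to h$. The maps $\nabla\varphi_{h_i}$ are equi-Lipschitz and, by tightness, bounded at $0$. Each of their limit points is the gradient of a convex function and transports $\nu_h$ to $e^{-V}$, so it equals $\nabla\varphi_h$ by uniqueness of the Brenier map.

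The Schauder–Tychonoff theorem gives a fixed point. For it, $\nabla\varphi$ transports a centered density $e^{-U}$ to $e^{-V}$, and $U-\varphi-\delta|y|^2/2$ is affine. The identity $\int\nabla U\,e^{-U}=0$ shows that its linear part is $-\langle m,y\rangle$. We absorb its constant part into $\varphi$.

Since $V''\le C$ and $U''\ge\delta$, (F1) shows that the inverse map is $\sqrt{C/\delta}$-Lipschitz. This gives the lower bound on $\varphi''$. Thus $\varphi$ is a strictly convex Alexandrov solution of
$$\ln\det\varphi''=V(\nabla\varphi)-U, \tag{10}$$
whose right-hand side is locally Lipschitz. Interior $C^{2,\gamma}$ regularity [21] and Schauder estimates show that $\varphi$ is smooth. ∎

*Proof of Theorem 6.* If $\Omega$ is a point there is nothing to prove. Otherwise we translate so that its affine hull is $T\cong\mathbb R^n$.

**Step 1: Approximation.** Let $K\subset\Omega$ be a finite intersection of closed balls $\{|x-z_i|\le R_i\}$ of $T$, with nonempty interior. Such sets exhaust $\Omega$, since a compact convex set is the intersection of the balls that contain it. Choose a smooth function $\chi:T\to[0,1]$ with compact support in $\Omega$, equal to $1$ on an open neighborhood $O$ of $K$. Let $W_\eta$ be a mollification of $W$, smooth and convex near $\operatorname{supp}\chi$.

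Let $\theta$ be a smooth convex function on $\mathbb R$ that vanishes on $(-\infty,0]$, has $\theta'>0$ on $(0,\infty)$, and is affine on $[1,\infty)$. The function
$$\Psi(x)=\sum_i\theta(|x-z_i|^2-R_i^2)$$
is convex and vanishes exactly on $K$. Its Hessian is bounded, and is uniformly positive outside $O$. Define
$$V=\chi\,(V_0+W_\eta)+N\Psi+\text{const},\qquad \mathcal G=\chi G+(1-\chi)I,$$
where the constant makes $\mu_N=e^{-V}dx$ a probability measure on $T$.

For large $N$ we have $V''\ge V_0''$ on $O$ and $V''\ge c_1N$ outside $O$, where $c_1>0$ does not depend on $N$. In particular, $V$ satisfies the assumptions of Lemma 7. The field $\mathcal G$ is bounded, uniformly positive definite on $\mathcal X$, and constant outside a compact set. As $N\to\infty$, the measure $\mu_N$ and its mean $m_N$ converge to the normalized restriction $\mu'$ of $e^{-V_0-W_\eta}$ to $K$ and to its mean $m'$.

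**Step 2: Two identities.** Apply Lemma 7 to $V$, and write $x=\nabla\varphi(y)$ and $\tau=\varphi''(y)$. We extend $\tau$ by zero on $T^\perp$, so that it acts on $\mathcal X$. Differentiating (10) once gives $L(\partial_i\varphi)=-\partial_iU$. Hence, on functions of $x$,
$$LF=\operatorname{tr}(\tau F'')-\langle x-m_N+\delta y,\nabla F\rangle. \tag{11}$$
Differentiating (10) twice in a direction $e\in T$ gives
$$L\langle e,\tau e\rangle=\operatorname{tr}\big[(\tau^{-1}\partial_e\tau)^2\big]+V''[\tau e,\tau e]-U''[e,e],$$
where the trace is taken on $T$. The trace is nonnegative, and $U''=\tau+\delta$. For a fixed unit vector $\xi\in\mathcal X$, take $e$ to be its projection onto $T$. We obtain
$$(1+L)\langle\xi,\tau\xi\rangle\ge V''[\tau\xi,\tau\xi]-\delta. \tag{12}$$

As a function of $x$, the vector $y$ is $O_N(\delta^{-1/2})$-Lipschitz and has mean zero under $\mu_N$. Therefore
$$|\delta y|\le O_N(\sqrt\delta)\,(1+|x|). \tag{13}$$
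Here $O_N$ allows constants that depend on $N$ and on the choices in Step 1, but not on $\delta$.

**Step 3: The maximum principle.** Let $\lambda$ be the least number such that $\tau\le\lambda\mathcal G$ everywhere. It is finite and positive. For $\varepsilon>0$, maximize
$$\langle\xi,(\tau-\lambda\mathcal G)\xi\rangle-\varepsilon\ln(1+|x|^2)$$
over $x\in T$ and unit vectors $\xi\in\mathcal X$. A maximizer exists. The first term has supremum $0$, so it tends to $0$ at the maximizers as $\varepsilon\to0$. Since $\lambda\mathcal G-\tau$ is bounded and positive semidefinite, it follows that
$$\tau\xi=\lambda\mathcal G\xi+o(1). \tag{14}$$

By (11) and (13), $L\ln(1+|x|^2)$ is bounded. At the maximizers we therefore have $L\langle\xi,(\tau-\lambda\mathcal G)\xi\rangle\le o(1)$. Combining this with (12) gives
$$V''[\tau\xi,\tau\xi]\le\lambda\,(1+L)\langle\xi,\mathcal G\xi\rangle+\delta+o(1). \tag{15}$$
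Along a sequence $\varepsilon\to0$, one of two cases occurs.

*The maximizers lie outside $O$.* By (14), the left side of (15) is at least $c_2N\lambda^2+o(1)$. By (11), (13) and $\tau\le\lambda\mathcal G$,
$$(1+L)\langle\xi,\mathcal G\xi\rangle\le C_2(1+\lambda)+O_N(\sqrt\delta).$$
The constants $c_2,C_2>0$ do not depend on $N$ or $\delta$. If $N$ is large and then $\delta$ is small, (15) forces $\lambda\le1$.

*The maximizers lie in $O$.* There $\mathcal G=G$ is affine, so (11) and (13) give
$$(1+L)G=G(m_N)+O_N(\sqrt\delta).$$
The vector $\tau\xi$ belongs to $T$. By (7) and (14), the left side of (15) is at least $\lambda^2\langle\xi,G(\bar x)\xi\rangle+o(1)$. Passing to a limit of the vectors $\xi$, we find a unit vector with
$$\lambda^2\langle\xi,G(\bar x)\xi\rangle\le\lambda\big(\langle\xi,G(m_N)\xi\rangle+O_N(\sqrt\delta)\big)+\delta.$$

Let $\lambda_N$ be the least number that is at least $1$ and satisfies $G(m_N)\le\lambda_NG(\bar x)$. In both cases we have shown that
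$$\tau\le\big(\lambda_N+O_N(\sqrt\delta)\big)\,\mathcal G. \tag{16}$$

**Step 4: The inequalities.** The metric $\varphi''$ is complete, because it is bounded below. By (F2), its Ricci tensor is at least $\frac12U''\ge\frac12\varphi''$. In this metric, the squared gradient of $F\circ\nabla\varphi$ equals $\langle\nabla F,\tau\nabla F\rangle$. Hence (F3) gives
$$\operatorname{Ent}_{\mu_N}F^2\le4\int\langle\nabla F,\tau\nabla F\rangle\,d\mu_N.$$
The Brascamp–Lieb inequality [12] states that $\operatorname{Var}g\le\int\langle\nabla g,(U'')^{-1}\nabla g\rangle e^{-U}$. Since $U''\ge\varphi''$, it gives
$$\operatorname{Var}_{\mu_N}F\le\int\langle\nabla F,\tau\nabla F\rangle\,d\mu_N.$$

Apply these two inequalities to $\chi F$ and insert (16). Let $\delta\to0$ and then $N\to\infty$. We obtain (8) for $\mu'$, with $G$ replaced by $\lambda'G$, where $\lambda'=\lim\lambda_N$.

For (9), use $\int L(\chi F)\,d\mu_N=0$ together with (11). On $O$, convexity gives $\operatorname{tr}(\tau F'')\le\lambda\operatorname{tr}(GF'')$. Outside $O$, the integrand is bounded uniformly in $N$ once $\delta$ is small, and $\mu_N(T\setminus O)\to0$. The same limits give (9) for $\mu'$, with $m'$ and $\lambda'G$ in place of $\bar x$ and $G$.

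Finally, let $\eta\to0$ and let $K$ exhaust $\Omega$. Then $m'\to\bar x$, so $\lambda'\to1$, and the three inequalities pass to $\mu$. ∎

### B. Proof of Theorem 3

Let $\mathcal X$ be the space of Hermitian block-diagonal matrices. Put $V_0=-\sum_j\alpha_j\ln\det\rho_j$ and
$$(G(\rho)\xi)_j=\frac1{2\alpha_j}\big(\bar\rho_j\xi_j\rho_j+\rho_j\xi_j\bar\rho_j\big).$$
This operator is symmetric and linear in $\rho$. Its quadratic form is $\sum_j\alpha_j^{-1}\operatorname{Tr}(\xi_j\bar\rho_j\xi_j\rho_j)$, which is positive definite on $\Omega$.

It suffices to check (7) in one block. Write $w=G(\rho)\xi$ and $Y=\rho^{-1/2}\bar\rho\,\xi\rho^{1/2}$. Then
$$V_0''[w,w]=\alpha\|\rho^{-1/2}w\rho^{-1/2}\|^2=\frac1\alpha\Big\|\frac{Y+Y^*}2\Big\|^2\ge\frac1\alpha\operatorname{Re}\operatorname{Tr}Y^2=\frac1\alpha\operatorname{Tr}(\bar\rho\xi\bar\rho\xi).$$
The last expression is $\langle\xi,G(\bar\rho)\xi\rangle$. Thus (7) holds, and (6) follows from Theorem 6.

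For optimality, take one block of size $a$, the ray $\Omega=\{s\cdot1:s>0\}$, and $W=ms$ with $m=a\alpha+1$. Then $s$ is gamma distributed with mean $1$ and variance $1/m$, and $\mathcal E(F)=\mathbb E[sF'(s)^2]/(a\alpha)$. For $F=s$, the ratio $\operatorname{Var}F/\mathcal E(F)$ equals $a\alpha/m$. For $F^2=e^{\vartheta ms}$, the ratio $\operatorname{Ent}F^2/\mathcal E(F)$ tends to $4a\alpha/m$ as $\vartheta\uparrow1$. Now let $a\to\infty$. ∎

### C. From density matrices to state vectors

We need two facts about the angular variable $Q$.

**Lemma 8.** *Let $b>a$. Equip the Stiefel manifold $\{Q\in\mathbb C^{a\times b}:QQ^*=1\}$ with the metric $(b-a)\|dQ\|^2$.*

*(i) Its Ricci curvature is at least $2$.*

*(ii) Every Lipschitz function $h$ satisfies $\operatorname{Var}h\le\frac12\mathbb E|\nabla^\perp h|^2$, where $\nabla^\perp h$ is the component of the gradient in the subspace $\{X:XQ^*=0\}$.*

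*Proof.* We compute in the metric $\|dQ\|^2$, where the curvature and the spectral gap must be shown to be at least $2(b-a)$.

(i) The normal space at $Q$ is $\{\xi Q:\xi=\xi^*\}$, and the second fundamental form is $\mathrm{II}(X,Y)=-\frac12(XY^*+YX^*)Q$. Let $e$ run through an orthonormal basis of the tangent space, which has dimension $a(2b-a)$. By symmetry, $\sum_e\mathrm{II}(e,e)=-(2b-a)Q$. If $\xi$ runs through an orthonormal basis of the Hermitian matrices, then
$$\sum_e\|\mathrm{II}(X,e)\|^2=\sum_{e,\xi}\langle\xi X,e\rangle^2\le\sum_\xi\|\xi X\|^2=a\|X\|^2.$$
The Gauss equation now gives $\operatorname{Ric}(X,X)\ge(2b-2a)\|X\|^2$.

(ii) Regard $Q$ as the first $a$ rows of a unitary matrix. For $i\le a<k$, let $X_{ik}$ and $Y_{ik}$ be the derivatives along left multiplication by $E_{ik}-E_{ki}$ and $\mathrm i(E_{ik}+E_{ki})$, where the $E_{ik}$ are matrix units. These operators are skew-adjoint on $L^2(U(b))$, and
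$$\mathbb E|\nabla^\perp h|^2=\sum_{i\le a<k}\big(\|X_{ik}h\|_2^2+\|Y_{ik}h\|_2^2\big).$$
The associated operator preserves the spaces of polynomials in $Q,\bar Q$ of bounded degree, whose union is dense. It also commutes with the left action of $U(a)$. Consider one of its eigenspaces in such a space of polynomials, orthogonal to the constants.

If $U(a)$ acts nontrivially on this eigenspace, then so does its diagonal torus. Some eigenfunction $h$ therefore has an integer weight $q\ne0$ under the phase of some row $i$. The commutator of the two matrices above is $2\mathrm i(E_{ii}-E_{kk})$, and $h$ does not depend on row $k$. Hence
$$\|X_{ik}h\|_2^2+\|Y_{ik}h\|_2^2\ge\big|(h,[X_{ik},Y_{ik}]h)_{L^2}\big|=2|q|\,\|h\|_2^2.$$
Summing over $k$ shows that the eigenvalue is at least $2(b-a)$.

If $U(a)$ acts trivially, the eigenfunctions are Laplace eigenfunctions on the Grassmannian. Its Ricci curvature is $2b$, so the eigenvalue is at least $2b$. ∎

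Both statements pass to products of Stiefel manifolds.

*Proof of Theorem 1.* Replace $\psi$ by $\Sigma^{-1/2}\psi$. The new reduced matrix again has a law of the form (1), on a bounded set. The new polar factor is again uniform and independent of it. The differential of $f$ is now represented by $\Sigma^{1/2}\nabla f$, and $f$ becomes $\lambda\sigma$-Lipschitz. We may therefore assume that
$$\Sigma=1,\qquad \bar\rho_j=\alpha_j\cdot1.$$
In particular, for every fixed $X\in\mathcal H$,
$$\mathbb E_\rho\|\sqrt\rho\,X\|^2=\sum_j\alpha_j\|X_j\|^2. \tag{17}$$
The right side is the metric of Lemma 8.

**Dependence on $\rho$.** Fix $Q$ and put $F(\rho)=f(\sqrt\rho\,Q)$. Let $D$ be the Hermitian part of $(\nabla f)Q^*$, so that $dF=\operatorname{Tr}(D\,d\sqrt\rho)$. In an eigenbasis of $\rho$ with eigenvalues $p_i$, this differential is represented by $\xi_{ik}=D_{ik}/(\sqrt{p_i}+\sqrt{p_k})$. Thus
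$$\operatorname{Tr}(\xi^2\rho)=\sum_{i,k}\frac{p_i+p_k}{2(\sqrt{p_i}+\sqrt{p_k})^2}|D_{ik}|^2\le\frac12\|(\nabla f)Q^*\|^2.$$
For almost every $Q$, Theorem 3 gives
$$\operatorname{Var}_\rho f\le\tfrac12\mathbb E_\rho\|(\nabla f)Q^*\|^2,\qquad \operatorname{Ent}_\rho f^2\le2\,\mathbb E_\rho\|\nabla f\|^2. \tag{18}$$

**Proof of (2).** Let $h(Q)=\mathbb E_\rho f(\sqrt\rho\,Q)$, so that $dh(X)=\mathbb E_\rho\langle\nabla f,\sqrt\rho X\rangle$. If $XQ^*=0$, we may replace $\nabla f$ by $(\nabla f)(1-Q^*Q)$ in this formula. By Cauchy–Schwarz, (17) and Lemma 8(ii),
$$\operatorname{Var}h\le\tfrac12\mathbb E\|(\nabla f)(1-Q^*Q)\|^2.$$
We have $\operatorname{Var}f=\mathbb E_Q\operatorname{Var}_\rho f+\operatorname{Var}h$. Adding the last bound to the first inequality in (18) gives $\operatorname{Var}f\le\frac12\mathbb E\|\nabla f\|^2$.

**Proof of (3).** Let $f$ be 1-Lipschitz. By (17), $h$ is 1-Lipschitz for the metric of Lemma 8. Lemma 8(i) and (F3) give $\mathbb Ee^{s(h-\mathbb Eh)}\le e^{s^2/4}$. Herbst's argument applied to (18) gives $\mathbb E_\rho e^{s(f-h)}\le e^{s^2/2}$. Therefore $\mathbb Ee^{s(f-\mathbb Ef)}\le e^{3s^2/4}$, and Markov's inequality yields (3).

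**Proof of (4).** By approximation and scaling, assume that $f$ is bounded below by a positive constant and that $\mathbb Ef^2=1$. Write $\mathbb E'$ for the expectation weighted by $f^2$, and put
$$I=\mathbb E'\|\nabla\ln f^2\|^2=4\,\mathbb E\|\nabla f\|^2.$$
Since $b_j>a_j$, we can realize $Q_j$ as the first $a_j$ rows of a uniform $u_j\in SU(b_j)$. Give $\prod_jSU(b_j)$ the bi-invariant metric $\sum_j\alpha_j\|Z_j\|^2$. Its Ricci curvature is at least $\min_j b_j/(2\alpha_j)\ge\frac12$. With $q(u)=\mathbb E_\rho f^2$, decompose
$$\operatorname{Ent}f^2=D_1+D_2,\qquad D_1=\mathbb E_u\operatorname{Ent}_\rho f^2,\qquad D_2=\operatorname{Ent}q.$$
By (18), $D_1\le I/2$.

Let $u\mapsto ue^{Z(u)}$ be the optimal transport map from $q\,du$ to $du$, and let $w^2=\mathbb E'\sum_j\alpha_j\|Z_j\|^2$ be its cost. Displacement convexity of entropy under the curvature bound $\frac12$ [22, Thm. 23.14] states that
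$$D_2\le-\int dq(uZ)\,du-\frac{w^2}4.$$
The integral equals $\mathbb E'\langle\nabla\ln f^2,\psi Z\rangle$, so
$$D_2\le\sqrt I\,\big(\mathbb E'\|\psi Z\|^2\big)^{1/2}-\frac{w^2}4. \tag{19}$$

Each geodesic $e^{tZ_j}$, $0\le t\le1$, is minimizing. Hence the eigenvalues of $-\mathrm iZ_j$ differ by at most $2\pi$: otherwise, moving the largest and smallest toward each other by $2\pi$ would shorten it. They sum to zero, so $\|Z\|_{\rm op}\le2\pi$. For fixed $u$, it follows that
$$R(\rho):=\|\psi Z\|^2=\operatorname{Tr}\rho A,\qquad 0\le A:=QZZ^*Q^*\le c:=4\pi^2.$$
By (17), $\mathbb E_\rho R\le\sum_j\alpha_j\|Z_j\|^2$.

Put $\ell(s)=\ln\mathbb E_\rho e^{sR}$. Since $\operatorname{Tr}(A^2\rho)\le cR$, Theorem 3 applied to $e^{sR/2}$ gives $s\ell'-\ell\le cs^2\ell'$. Thus $(1/s-c)\ell(s)$ is nonincreasing, and
$$\ell(s)\le\frac{s\,\mathbb E_\rho R}{1-cs}\qquad(0<s<1/c).$$
The variational formula for entropy gives $s\,\mathbb E_\rho[f^2R]\le\operatorname{Ent}_\rho f^2+q\,\ell(s)$. Averaging over $u$ and optimizing in $s$, we get
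$$\mathbb E'\|\psi Z\|^2\le\inf_{0<s<1/c}\Big(\frac{D_1}s+\frac{w^2}{1-cs}\Big)=\big(2\pi\sqrt{D_1}+w\big)^2.$$
Insert this into (19), and use $D_1\le I/2$ and $\sqrt I\,w-w^2/4\le I$. The result is $D_2\le(1+\sqrt2\pi)I$. Hence
$$\operatorname{Ent}f^2\le\big(\tfrac32+\sqrt2\pi\big)I\le6I=24\,\mathbb E\|\nabla f\|^2.\qquad∎$$

### D. Proof of Theorem 4

Write $\alpha=b-a$.

**(i)** For linear functions, Theorem 3 reads $\operatorname{Var}\operatorname{Tr}(\xi\rho)\le\operatorname{Tr}(\xi\bar\rho\xi\bar\rho)/\alpha$. Consequently the matrix $X=\bar\rho^{-1/2}(\rho-\bar\rho)\bar\rho^{-1/2}$ satisfies $\mathbb E|X_{ik}|^2\le1/\alpha$ in every orthonormal basis. It follows that $\mathbb EX^2\le a/\alpha$. Thus
$$\chi^2:=\operatorname{Tr}\big[\bar\rho^{-1}(\rho-\bar\rho)^2\big]=\operatorname{Tr}(\bar\rho X^2)$$
has mean at most $a/\alpha$. Hölder's inequality gives $\|\rho-\bar\rho\|_1^2\le\chi^2$, which proves the first claim.

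The relative entropy is bounded by the Petz–Rényi divergence of order two:
$$0\le D(\rho\|\bar\rho)\le\ln\operatorname{Tr}(\rho^2\bar\rho^{-1})=\ln(1+\chi^2).$$
Since $\mathbb ED(\rho\|\bar\rho)=S(\bar\rho)-\mathbb ES(\rho)$, the second claim follows from Jensen's inequality.

**(ii)** Let $n=\dim\Omega=a^2-k$. For $0<t<1$, the map $\rho\mapsto\rho_t=(1-t)\rho+t\rho_*$ sends $\Omega$ into itself and has Jacobian $(1-t)^n$. Moreover, $J(\rho_t)\ge(1-t)^{k/2}J(\rho)$. For both ensembles, a change of variables gives
$$\mathbb E\,(\det\rho_t/\det\rho)^\alpha\le(1-t)^{-n-k/2}\le(1-t)^{-a^2}.$$
Take logarithms, apply Jensen's inequality and divide by $t$. The difference quotients of $\ln\det\rho_t$ are nonnegative and increase as $t\downarrow0$. By monotone convergence,
$$\alpha\,\mathbb E\operatorname{Tr}(\rho_*\rho^{-1}-1)\le a^2.$$
Maximality of $\rho_*$ gives $\operatorname{Tr}(\rho\rho_*^{-1}-1)\le0$ on $\Omega$. Together these prove the claim.

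**(iii)** We first show that every measure of the form (1) with one block and $\alpha>2a$ satisfies
$$\bar\rho^{-1}\le\mathbb E\rho^{-1}\le\frac\alpha{\alpha-2a}\,\bar\rho^{-1}. \tag{20}$$
The lower bound is the operator convexity of the inverse. For the upper bound, exhaustion and Fatou's lemma allow us to assume that $\overline\Omega$ is a compact set of positive definite matrices. After a congruence, we may assume that $\bar\rho=1$.

Let $e$ be a unit eigenvector for the largest eigenvalue $\beta$ of $\mathbb E\rho^{-1}$. Put $z=\rho^{-1}e$, $g=\langle e|\rho^{-1}|e\rangle$ and $F=\ln g$. The function
$$1/g=\min\{\langle w|\rho|w\rangle:\langle e|w\rangle=1\}$$
is concave, so $F$ is convex. Its derivatives satisfy
$$dF[\rho-1]=\frac{|z|^2}g-1,\qquad F''[\xi,\xi]\le\frac2g\langle z|\xi\rho^{-1}\xi|z\rangle.$$
In an eigenbasis of $\rho$, the operator $G(\rho)$ multiplies the $(i,k)$ entry of a matrix by $(p_i+p_k)/(2\alpha)$. Hence
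$$\operatorname{tr}(GF'')\le\frac1{\alpha g}\sum_{i,k}|z_i|^2\frac{p_i+p_k}{p_k}=\frac1\alpha\Big(\operatorname{Tr}\rho^{-1}+a\frac{|z|^2}g\Big).$$
Now apply (9). Since $|z|^2\ge g^2$, $\mathbb Eg=\beta$ and $\mathbb E\operatorname{Tr}\rho^{-1}\le a\beta$, we find
$$(1-a/\alpha)\beta\le1+a\beta/\alpha .$$
This proves (20).

Finally, put $\Lambda=\mathbb E\rho^{-1}$ for the ensemble in (iii). Its density is proportional to the polynomial $(\det\rho)^\alpha$, which vanishes on the relative boundary of $\Omega$. Integrating the derivative of this polynomial in a tangent direction $\xi$ gives $\operatorname{Tr}(\Lambda\xi)=0$. So $\Lambda$ is a real linear combination of the $H_l$, and the claim follows by inverting (20). ∎

## VI. Conclusions

When the constraints act on the smaller factor of a bipartite system, the average state controls the fluctuations of every Lipschitz function, regardless of the number of constraints or the probability of satisfying them. The probabilistic method can therefore be applied directly to such constrained states. Example 5 shows that this uniformity ends when the two factors have equal dimension.

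Theorem 1 does not cover observables with simple eigenvalues, so for non-degenerate spectra it does not replace the theorem of [1]. By Section III, any extension to all conditional ensembles with such spectra must depend on the constraints through more than the average state. The constants $3$ and $24$ have not been optimized. I do not know whether both can be replaced by $1$, as Theorem 3 allows for functions of the reduced state.
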